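\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem*{AssOne}{Assumption (H1)}
\newtheorem*{AssTwo}{Assumption (H2)}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pc{\mathcal{P}}
\def\Wc{\mathcal{W}}
\def\Hc{\mathcal{H}}
\def\Sc{\mathcal{S}}
\def\Ec{\mathcal{E}}
\def\Ic{\mathcal{I}}
\def\Lc{\mathcal{L}}
\def\eps{\varepsilon}
\def\trans{^{\intercal}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dive}{div}
\allowdisplaybreaks

\begin{document}

\title{An entropic doubling of variables\\ for the Master Bellman equation}
\author{Claude}
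\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short analytic proof of the comparison theorem of Cosso, Gozzi, Kharroubi, Pham and Rosestolato for the Bellman equation of mean field control without common noise. The theorem concerns bounded continuous viscosity sub- and supersolutions in the sense of Crandall and Lions. The coefficients are bounded, H\"older in time, and Lipschitz in the state and in the measure for the $2$-Wasserstein distance. The volatility has bounded second derivatives in the state; it may be degenerate and may depend on the control and on the measure. We double the variables and penalize with an entropic transport cost plus the entropy of a Gaussian convolution. Both are smooth, so the two viscosity inequalities can be subtracted directly. No value function, particle approximation or parabolic regularity theory is needed.
\end{abstract}

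\section{Introduction}

The purpose of this paper is to give a direct proof of the comparison principle for the Master Bellman equation \eqref{HJB}. This is the dynamic programming equation for the optimal control of McKean--Vlasov diffusions, posed on the Wasserstein space $\Pc_2(\R^d)$; see \cite{CD18} for background. The statement is Theorem 5.1 of Cosso, Gozzi, Kharroubi, Pham and Rosestolato \cite{CGKPR}: a bounded continuous viscosity subsolution lies below every bounded continuous viscosity supersolution. The data are bounded, H\"older in time and Lipschitz in $(x,\mu)$ for the distance $\Wc_2$, and the volatility has bounded second derivatives in $x$. Viscosity solutions are defined as in \cite{CIL92}, by smooth test functions of $(t,\mu)$.

The argument of \cite{CGKPR} compares both functions with the value function of the control problem. To use the latter as a test function, it passes to $n$-player games with added noise and mollified data. It then needs the regularity theory of uniformly parabolic Bellman equations, a propagation of chaos theorem, and a gauge function built on a dyadic bound for $\Wc_2$. Cheung, Tai and Qiu \cite[Remarks 2.5 and 6.2]{CTQ} raised two difficulties with this scheme. Its finite-dimensional Lipschitz estimates require data that are Lipschitz for $\Wc_1$, and its supersolution half uses test functions of the joint law of state and control. Accordingly, \cite{CTQ} assumes $\Wc_1$-Lipschitz data and strengthens the definition of supersolution. So does \cite{BCEQTZ}, where a moment penalization replaces the gauge function. Both papers also treat common noise, which we do not.

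Other comparison results rest on doubling the variables. One can penalize with a smooth metric of negative Sobolev type, at the price of more regular data \cite{SY,BEZ2}; see \cite{DJS,BEHZ} for further results with common noise. One can also work on a space of processes, with test functions that have a singular part \cite{ZTZ}. Closest to our method are the papers of Daudin and Seeger \cite{DS} and Bertucci and Lions \cite{BL1}, which penalize with $\Wc_2^2$ and the entropy, a device going back to works such as \cite{FK}. They consider semilinear equations with constant non-degenerate diffusion. There the entropy enters the definition of solution, and the diffusion forces the extremal measures to have finite Fisher information. This mechanism is not available when the volatility can vanish.

We prove the theorem (Theorem \ref{T:Comparison}) with the original definition of solution and with $\Wc_2$-Lipschitz data. We take from \cite{DS,BL1} the idea of adding an entropy to a transport cost, but we use the smooth penalization
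\[
\Sc(\mu,\nu)+\Ec_\varrho(\nu).
\]
Here $\Sc$ is the entropic transport cost for a truncated quadratic cost function, and $\Ec_\varrho(\nu)$ is the entropy of $\nu$ convolved with a Gaussian of width $\varrho$. The proof rests on three observations.
\begin{enumerate}[a)]
\item The optimal plan for $\Sc$ has a smooth density with respect to $\mu\otimes\nu$. We can therefore estimate the two Hamiltonians for one point $x$ and one control $a$ at a time.
\item Differentiating the marginal constraint twice in $x$ produces a square, and the dissipation of the entropy produces another. Together they control the cross term of the synchronous coupling of the two diffusions. This takes the place of the Crandall--Ishii lemma.
\item The error caused by the convolution is bounded in terms of $\varrho$ and $-\varrho\,\partial_\varrho\Ec_\varrho$. If $\varrho$ is small and grows exponentially in time, the time derivative of the penalization absorbs this error.
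\end{enumerate}
Maximum points are obtained by penalizing the tails of the measures. Beyond elementary analysis, we use only the Schauder--Tychonoff theorem and the usual compactness criterion in $\Pc_2(\R^d)$.

Several ingredients are known, and we prove them in the form needed. The potentials of entropic transport are classical \cite{Leo}, and our proof that they give the derivatives of $\Sc$ follows \cite{Feydy}. The formula for $\partial_\varrho\Ec_\varrho$ is de Bruijn's identity \cite{Stam}, and pointwise bounds like \eqref{pointwise} appear in \cite{PW}. Lemma \ref{L:Dissipation} is a commutator estimate in the tradition of \cite{DL,LBL}. The iteration in Theorem \ref{T:VP} is modelled on \cite{BP}; other variational principles on $\Pc_2(\R^d)$ can be found in \cite{CGKPR,BEZ1,BL2}. What we believe to be new is the penalization above and its use in a)--c).

Section \ref{S:HJB} contains the assumptions and the notion of solution. Section \ref{S:VP} proves the variational principle. Section \ref{S:Pen} studies the penalization and ends with the key inequality, Proposition \ref{P:Key}. Comparison and uniqueness are proved in Section \ref{S:Comp}.

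\section{Master Bellman equation}\label{S:HJB}

\paragraph{Wasserstein space.}
Let $\Pc_2=\Pc_2(\R^d)$ be the set of probability measures $\mu$ on $\R^d$ with $M_2(\mu):=\int|x|^2\mu(dx)<\infty$. We write $\mu(h)=\int h\,d\mu$, and $\Pi(\mu,\nu)$ for the set of couplings of $\mu$ and $\nu$. The distance on $\Pc_2$ is given by $\Wc_2(\mu,\nu)^2=\inf_{\pi\in\Pi(\mu,\nu)}\int|x-y|^2d\pi$. Convergence for $\Wc_2$ is equivalent to weak convergence together with uniform integrability of $|x|^2$ \cite[Proposition 7.1.5]{AGS}. In particular, a sequence $(\mu_n)$ in $\Pc_2$ has a convergent subsequence if
\begin{equation}\label{UI}
\lim_{R\to\infty}\limsup_{n\to\infty}\int_{|x|\ge R}|x|^2\,\mu_n(dx)=0.
\end{equation}
Matrices carry the Frobenius norm, and repeated coordinate indices are summed.

\paragraph{Assumptions and equation.}
Fix $T>0$ and a nonempty set $A$. The functions $b,\sigma,f$ are defined on $[0,T]\times\R^d\times\Pc_2\times A$ and take values in $\R^d$, $\R^{d\times m}$, $\R$ respectively. The function $g$ maps $\R^d\times\Pc_2$ to $\R$.

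\begin{AssOne}
There are $K\ge0$ and $\beta\in(0,1]$ such that each $F\in\{b,\sigma,f,g\}$ satisfies $|F|\le K$ and
\[
|F(t,x,\mu,a)-F(s,y,\nu,a)|\le K\big(|x-y|+\Wc_2(\mu,\nu)+|t-s|^\beta\big)
\]
for all values of the arguments (with $t,s,a$ omitted for $g$).
\end{AssOne}

\begin{AssTwo}
For all $(t,\mu,a)$, the function $\sigma(t,\cdot,\mu,a)$ is of class $C^2$, and its second derivatives are bounded by $K$.
\end{AssTwo}

\begin{Remark}
Assumptions (A), (B), (D) of \cite{CGKPR} imply (H1) and (H2). We do not need $A$ to be compact, nor $\sigma$ to be differentiable in $t$ or independent of $\mu$.
\end{Remark}

For $h\in C^2(\R^d)$ whose first two derivatives grow at most quadratically, set
\begin{align*}
L^{t,\mu,a}h(x)&=b(t,x,\mu,a)\cdot\nabla h(x)+\tfrac12\tr\big[(\sigma\sigma\trans)(t,x,\mu,a)D^2h(x)\big],\\
\Hc(t,\mu,\nabla h)&=\int\sup_{a\in A}\big\{f(t,x,\mu,a)+L^{t,\mu,a}h(x)\big\}\,\mu(dx).
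\end{align*}
The integrand is lower semicontinuous, hence measurable. The same formula defines $\Hc(t,\mu,P)$ for a $C^1$ vector field $P$, with $(P,DP)$ in place of $(\nabla h,D^2h)$. The Master Bellman equation is
\begin{equation}\label{HJB}
\begin{cases}
\partial_tu(t,\mu)+\Hc\big(t,\mu,\partial_\mu u(t,\mu)\big)=0,&(t,\mu)\in[0,T)\times\Pc_2,\\
u(T,\mu)=\int g(x,\mu)\,\mu(dx),&\mu\in\Pc_2.
\end{cases}
\end{equation}

\paragraph{$L$-derivatives and viscosity solutions.}
Let $L^2$ be the space of square-integrable $\R^d$-valued random variables on an atomless probability space. The lifting of $\varphi\colon[0,T]\times\Pc_2\to\R$ is the map $(t,\xi)\mapsto\varphi(t,\mathbb P_\xi)$ on $[0,T]\times L^2$. A continuous $\varphi$ belongs to $C^{1,2}$ if two conditions hold. First, its lifting has a jointly continuous Fr\'echet derivative in $\xi$, written $\partial_\mu\varphi(t,\mathbb P_\xi)(\xi)$. Second, $\partial_t\varphi(t,\mu)$, $\partial_\mu\varphi(t,\mu)(x)$ and $\partial_x\partial_\mu\varphi(t,\mu)(x)$ exist and are jointly continuous. It belongs to $C^{1,2}_2$ if moreover, for some constant $C$,
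\begin{equation}\label{growth}
|\partial_\mu\varphi(t,\mu)(x)|+|\partial_x\partial_\mu\varphi(t,\mu)(x)|\le C(1+|x|^2).
\end{equation}
The following is \cite[Definition 3.5]{CGKPR}.

\begin{Definition}\label{D:Visc}
A continuous $u\colon[0,T]\times\Pc_2\to\R$ is a viscosity subsolution of \eqref{HJB} if $u(T,\mu)\le\int g(x,\mu)\mu(dx)$ for all $\mu$, and
\[
\partial_t\varphi(t,\mu)+\Hc\big(t,\mu,\partial_\mu\varphi(t,\mu)\big)\ge0
\]
whenever $\varphi\in C^{1,2}_2$ and $u-\varphi$ has a global maximum at $(t,\mu)$ with $t<T$. Supersolutions are defined by reversing both inequalities and replacing maximum with minimum. A viscosity solution is a function with both properties.
\end{Definition}

\begin{Remark}\label{R:Loc}
If $u$ is bounded, the viscosity inequalities extend to those $\varphi\in C^{1,2}$ that are bounded and satisfy \eqref{growth} on each set $\{M_2\le R\}$, with constants depending on $R$. Indeed, suppose that $\varphi\le u$ with equality at $(t,\mu)$. Take a smooth compactly supported $\chi\colon\R\to[0,1]$ equal to $1$ near $M_2(\mu)$. Then $\chi(M_2)\varphi+(1-\chi(M_2))\inf u$ belongs to $C^{1,2}_2$, lies below $u$, and equals $\varphi$ near $(t,\mu)$. For subsolutions, use $\sup u$.
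\end{Remark}

All our test functions will be checked with the next criterion.

\begin{Lemma}\label{L:Test}
Let $U\colon\Pc_2\to\R$. Suppose that there are functions $h_\mu\in C^2(\R^d)$, $\mu\in\Pc_2$, such that $\nabla h_\mu(x)$ and $D^2h_\mu(x)$ are continuous in $(\mu,x)$ and, for all $\mu,\mu',x$,
\[
|\nabla h_\mu(x)|^2+|D^2h_\mu(x)|\le C\big(1+|x|^2+M_2(\mu)\big),\qquad U(\mu')-U(\mu)\ge(\mu'-\mu)(h_\mu).
\]
Then $U\in C^{1,2}$ and $\partial_\mu U(\mu)=\nabla h_\mu$.
\end{Lemma}

\begin{proof}
The map $(\nu,\xi)\mapsto\nabla h_\nu(\xi)$ is continuous from $\Pc_2\times L^2$ to $L^2$, by convergence in probability and uniform integrability. Let $\xi,\xi'$ have laws $\mu,\mu'$. Then $U(\mu')-U(\mu)$ lies between the two numbers
\[
(\mu'-\mu)(h_\nu)=\int_0^1\E\big[\nabla h_\nu(\xi+r(\xi'-\xi))\cdot(\xi'-\xi)\big]dr,\qquad\nu\in\{\mu,\mu'\}.
\]
As $\xi'\to\xi$, both equal $\E[\nabla h_\mu(\xi)\cdot(\xi'-\xi)]+o(\|\xi'-\xi\|_{L^2})$.
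\end{proof}

\section{Smooth variational principle}\label{S:VP}

Let $\Theta=[0,T]^2\times\Pc_2^2$, with generic point $\theta=(t,s,\mu,\nu)$. By \eqref{UI}, compactness can fail only through the tails, so it is enough to penalize them.

\begin{Theorem}\label{T:VP}
Let $G\colon\Theta\to\R$ be upper semicontinuous and bounded above. There is $w\in C^2(\R^d)$ such that $G(\theta)-(\mu+\nu)(w)$ attains its maximum on $\Theta$ and
\begin{equation}\label{w}
0\le w(x)\le|x|^2,\qquad|\nabla w(x)|\le C|x|,\qquad|D^2w(x)|\le C,
\end{equation}
where $C$ depends only on $d$.
\end{Theorem}

\begin{proof}
Fix a smooth $q$ with $0\le q(x)\le|x|^2$, equal to $0$ for $|x|\le1/2$ and to $|x|^2$ for $|x|\ge1$. The functions $q_R=R^2q(\cdot/R)$ satisfy \eqref{w} uniformly in $R$. Put $G_1=G$. Given $G_k$, with supremum $S_k$, choose $\theta_k=(t_k,s_k,\mu_k,\nu_k)$ and then $R_k\ge k$ such that
\[
G_k(\theta_k)\ge S_k-4^{-k},\qquad(\mu_k+\nu_k)(q_{R_k})\le4^{-k}.
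\]
Set $G_{k+1}(\theta)=G_k(\theta)-2^{-k}(\mu+\nu)(q_{R_k})$. Then $S_k-2\cdot4^{-k}\le S_{k+1}\le S_k$. Hence, for $l>k$,
\[
2^{-k}(\mu_l+\nu_l)(q_{R_k})\le G_k(\theta_l)-G_l(\theta_l)\le S_k-S_l+4^{-l}\le3\cdot4^{-k}.
\]
So $(\mu_l)$ and $(\nu_l)$ satisfy \eqref{UI}, and a subsequence of $(\theta_l)$ converges to some $\bar\theta$. The function $w=\sum_{k\ge1}2^{-k}q_{R_k}$ satisfies \eqref{w}, and $G_k$ decreases to $G_\infty=G-(\mu+\nu)(w)$. Each $G_k$ is upper semicontinuous, so along the subsequence
\[
G_k(\bar\theta)\ge\limsup_lG_k(\theta_l)\ge\limsup_lG_l(\theta_l)=\lim_lS_l\ge\sup G_\infty.
\]
Letting $k\to\infty$ gives $G_\infty(\bar\theta)=\sup G_\infty$.
\end{proof}

\section{Smooth entropic penalization}\label{S:Pen}

In this section (H1) and (H2) are in force, and a constant $C$ without subscript depends only on $K,d,m$.

\paragraph{Entropic transport cost.}
Let $c\colon\R^d\to[0,\infty)$ be even, smooth, and bounded together with each of its derivatives. Write $H(\pi\,|\,\pi')$ for the relative entropy, equal to $\int\log(d\pi/d\pi')\,d\pi$ if $\pi\ll\pi'$ and to $+\infty$ otherwise. For probability measures it is nonnegative, and it vanishes only if $\pi=\pi'$. Define
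\[
\Sc(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\Big\{\int c(x-y)\,d\pi+H(\pi\,|\,\mu\otimes\nu)\Big\}\ \ge0.
\]

\begin{Lemma}\label{L:Transport}
For $\mu,\nu\in\Pc_2$ there is a unique pair of bounded Borel functions $(\phi,\psi)$, with $\phi(0)=0$, such that $\ell(x,y):=\phi(x)+\psi(y)-c(x-y)$ satisfies
\begin{equation}\label{Schr}
\int e^{\ell(x,y)}\nu(dy)=1\quad\text{for all }x,\qquad\int e^{\ell(x,y)}\mu(dx)=1\quad\text{for all }y.
\end{equation}
Moreover:
\begin{enumerate}[\upshape 1)]
\item $\phi$ and $\psi$ are smooth, and their derivatives of order $j\ge0$ are bounded by a constant depending only on $c$ and $j$;
\item the coupling $\pi=e^\ell\,\mu\otimes\nu$ attains the infimum defining $\Sc(\mu,\nu)$;
\item $\Sc$ is continuous on $\Pc_2^2$, and in each variable it belongs to $C^{1,2}_2$, with $\partial_\mu\Sc=\nabla\phi$ and $\partial_\nu\Sc=\nabla\psi$.
\end{enumerate}
\end{Lemma}

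\begin{proof}
For bounded $\psi$ let $T_\nu\psi(x)=-\log\int e^{\psi(y)-c(x-y)}\nu(dy)$. Then \eqref{Schr} reads $\phi=T_\nu\psi$, $\psi=T_\mu\phi$. Any function $T_\nu\psi$ has oscillation at most $\sup c$ and Lipschitz constant at most $\sup|\nabla c|$. Since $|D^je^{-c}|\le C_{c,j}e^{-c}$, its derivatives of order $j\ge1$ are bounded in terms of $c$ and $j$. Thus every normalized solution satisfies 1).

Consider the set of functions $\phi$ with $\phi(0)=0$, $|\phi|\le\sup c$ and Lipschitz constant at most $\sup|\nabla c|$. It is convex, and compact for locally uniform convergence. The map $\phi\mapsto T_\nu T_\mu\phi-T_\nu T_\mu\phi(0)$ sends it continuously into itself, so it has a fixed point $\phi$ by the Schauder--Tychonoff theorem. With $\psi=T_\mu\phi$, the second identity in \eqref{Schr} holds and the first integral is constant in $x$. By Fubini's theorem the constant is $1$.

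For every $\mu'\in\Pc_2$ the measure $e^\ell\mu'\otimes\nu$ is a probability, and for $\pi'\in\Pi(\mu',\nu)$,
\begin{equation}\label{dual}
\int c(x-y)\,d\pi'+H(\pi'\,|\,\mu'\otimes\nu)=\mu'(\phi)+\nu(\psi)+H(\pi'\,|\,e^\ell\mu'\otimes\nu).
\end{equation}
Taking $\mu'=\mu$ shows that $e^\ell\mu\otimes\nu$ is the unique minimizer and that $\Sc(\mu,\nu)=\mu(\phi)+\nu(\psi)$. Hence $\phi(x)+\psi(y)$ is determined $\mu\otimes\nu$-a.e. By \eqref{Schr} and the normalization, $\phi$ and $\psi$ are then determined everywhere.

Let $(\mu_j,\nu_j)\to(\mu,\nu)$. By 1), the corresponding pairs $(\phi_j,\psi_j)$ are uniformly bounded and relatively compact in $C^2_{\rm loc}$. Every limit point solves \eqref{Schr}, so the whole sequence converges to $(\phi,\psi)$. In particular $\Sc$ is continuous. Finally, \eqref{dual} gives $\Sc(\mu',\nu)-\Sc(\mu,\nu)\ge(\mu'-\mu)(\phi)$, and Lemma \ref{L:Test} applies. The second variable is treated in the same way.
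\end{proof}

\paragraph{Gaussian-smoothed entropy.}
For $\varrho\in(0,1]$ let $\zeta_\varrho$ be the density of $\mathcal N(0,\varrho^2I_d)$. Given $\nu\in\Pc_2$, set
\begin{gather*}
p=\zeta_\varrho*\nu,\qquad\gamma=\nabla\log p,\qquad h=\zeta_\varrho*\log p,\\
\Ec_\varrho(\nu)=\int p\log p\,dy,\qquad\Ic_\varrho(\nu)=\varrho^2\int|\gamma|^2p\,dy.
\end{gather*}
Let $Y\sim\nu$ and $Z\sim\mathcal N(0,I_d)$ be independent. Then $Y_\varrho=Y+\varrho Z$ has density $p$, and
\begin{equation}\label{score}
\E[Z\,|\,Y_\varrho]=-\varrho\,\gamma(Y_\varrho).
\end{equation}
In particular $0\le\Ic_\varrho\le d$.

\begin{Lemma}\label{L:Entropy}
The functions $\Ec_\varrho(\nu)$ and $\Ic_\varrho(\nu)$ are continuous in $(\varrho,\nu)$, and:
\begin{enumerate}[\upshape 1)]
\item $-C\big(1+\int|y|\,\nu(dy)\big)\le\Ec_\varrho(\nu)\le\log\sup p$;
\item $\varrho\,\partial_\varrho\Ec_\varrho(\nu)=-\Ic_\varrho(\nu)$;
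\item for fixed $\varrho$, $\Ec_\varrho$ is a test function as in Remark \ref{R:Loc}, and $\partial_\nu\Ec_\varrho(\nu)=\nabla h$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $\nu^y(dz)=\zeta_\varrho(y-z)\nu(dz)/p(y)$. Then
\[
\gamma(y)=\varrho^{-2}\int(z-y)\,\nu^y(dz),\qquad D\gamma(y)=\varrho^{-4}\operatorname{Cov}(\nu^y)-\varrho^{-2}I_d.
\]
Since $\zeta_\varrho(y-z)$ is a decreasing function of $|z-y|^2$, these two functions of $z$ are negatively correlated under $\nu$. That is, $\int|z-y|^2\nu^y(dz)\le\int|z-y|^2\nu(dz)$. Bounding $\log p$ from below by Jensen's inequality, we get
\begin{equation}\label{pointwise}
|\log p(y)|+|\gamma(y)|^2+|D\gamma(y)|\le C_\varrho\big(1+|y|^2+M_2(\nu)\big),
\end{equation}
with $C_\varrho$ locally bounded in $\varrho$. The functions $\log p,\gamma,D\gamma$ are continuous in $(\varrho,\nu,y)$. By dominated convergence, $h,\nabla h,D^2h$ are continuous too and obey bounds of the form \eqref{pointwise}. By uniform integrability, $\Ec_\varrho(\nu)=\E\log p(Y_\varrho)$ and $\Ic_\varrho(\nu)=\varrho^2\E|\gamma(Y_\varrho)|^2$ are continuous.

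The rest follows from the inequality $\int p'\log p'\ge\int p'\log p''$ between probability densities. Taking $p'=p$ and $p''$ proportional to $e^{-|y|}$ gives the lower bound in 1); the upper bound is clear. Taking $p'=\zeta_\varrho*\nu'$ and $p''=p$ gives $\Ec_\varrho(\nu')-\Ec_\varrho(\nu)\ge(\nu'-\nu)(h)$, so 3) follows from Lemma \ref{L:Test} and \eqref{pointwise}. Likewise, $\Ec_{\varrho'}(\nu)-\Ec_\varrho(\nu)$ lies between the two numbers
\[
\E\big[\log\tilde p(Y+\varrho'Z)-\log\tilde p(Y+\varrho Z)\big],\qquad\tilde p\in\{\zeta_\varrho*\nu,\ \zeta_{\varrho'}*\nu\}.
\]
Divide by $\varrho'-\varrho$ and let $\varrho'\to\varrho$. By \eqref{pointwise}, both quotients tend to $\E[\gamma(Y_\varrho)\cdot Z]$, which equals $-\Ic_\varrho(\nu)/\varrho$ by \eqref{score}.
\end{proof}

\paragraph{Dissipation of the entropy.}
The point of the next estimate is that its leading constant does not depend on $\ell$ or $V$.

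\begin{Lemma}\label{L:Dissipation}
Let $L$ be any of the operators $L^{t,\mu,a}$, with coefficients $b(\cdot)$ and $\sigma(\cdot)$. Let $\ell\in C^3(\R^d)$ and $V\in C^2(\R^d;\R^m)$ be bounded by $N$, together with their derivatives up to these orders. If $\nu(e^\ell)=1$, then
\[
J:=\int\Big[L(\ell+h)-\tfrac12|V|^2-\tr(\sigma DV)\Big]e^\ell\,d\nu\ \le\ C+C_N\big(\varrho+\Ic_\varrho(\nu)^{1/4}\big),
\]
where $C_N$ depends only on $N,K,d,m$.
\end{Lemma}

\begin{proof}
Write $\Ic=\Ic_\varrho(\nu)$ and $k=e^\ell$, and let $\|\cdot\|$ be the norm of $L^2(p\,dy)$. Under $\E$, functions are evaluated at $Y_\varrho$ unless another argument is shown. We split the proof into three steps.

\smallskip
\noindent\emph{Step I. Moments of $\gamma$.}
Each entry of $\varrho^j(D^jp/p)(Y_\varrho)$ is the conditional expectation of a fixed polynomial in $Z$ given $Y_\varrho$. Hence, for $j\ge1$, all moments of $\varrho^jD^j\log p(Y_\varrho)$ are bounded independently of $\varrho$ and $\nu$. Let $F$ be a polynomial in $\gamma$ and $D\gamma$ with bounded Lipschitz coefficients. Then $Fp\in W^{1,1}(\R^d)$, and so
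\begin{equation}\label{IBP}
\E[\partial_iF]=-\E[F\gamma_i].
\end{equation}
This justifies all the integrations by parts below. For instance,
\[
\E|D\gamma|^2=-\E\big[\gamma_j(\partial_{ii}\gamma_j+\gamma_i\partial_i\gamma_j)\big].
\]
Apply the Cauchy--Schwarz inequality to this expression and to $\E|\gamma|^4$, isolating one factor $\gamma$. Since $\|\varrho\gamma\|=\Ic^{1/2}$, we obtain $\varrho^4\E|D\gamma|^2+\varrho^4\E|\gamma|^4\le C\Ic^{1/2}$, that is,
\begin{equation}\label{small}
\|\varrho^2D\gamma\|+\big\|\varrho^2|\gamma|^2\big\|\le C\Ic^{1/4}.
\end{equation}

\smallskip
\noindent\emph{Step II. The integral without convolution.}
Let $q=kp$ and $r=\nabla\log q=\nabla\ell+\gamma$. Replacing $(h,\nu)$ by $(\log p,p\,dy)$ in $J$ gives
\[
J'=\int\Big[L\log q-\tfrac12|V|^2-\tr(\sigma DV)\Big]q\,dy.
\]
Set $\Sigma=\sigma\sigma\trans$, and define $\tau\colon\R^d\to\R^m$ by $\tau_\alpha=\partial_i\sigma_{i\alpha}$. Since $\nabla q=rq$, integration by parts yields
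\begin{align*}
\int(b\cdot r)\,q&=-\int(\dive b)\,q,&\int\Sigma_{ij}\partial_ir_j\,q&=\int\big(\partial_{ij}\Sigma_{ij}-|\sigma\trans r|^2\big)q,\\
\int(\tau\cdot\sigma\trans r)\,q&=-\int\dive(\sigma\tau)\,q,&-\int\tr(\sigma DV)\,q&=\int V\cdot(\sigma\trans r+\tau)\,q.
\end{align*}
Completing the square, with $R^2:=\int|\sigma\trans r+\tau-V|^2q$, we find
\[
J'=\int\Big[-\dive b+\tfrac12\partial_{ij}\Sigma_{ij}-\dive(\sigma\tau)+\tfrac12|\tau|^2\Big]q\,dy-\tfrac12R^2.
\]
The bracket is bounded by $C$. Also $\int q=\E k(Y_\varrho)\le1+C_N\varrho$ and $k\ge e^{-N}$. Therefore
\begin{equation}\label{Jprime}
J'\le C+C_N\varrho-\tfrac12R^2,\qquad\|\sigma\trans\gamma\|\le C_N(1+R).
\end{equation}

\smallskip
\noindent\emph{Step III. The commutator.}
Put $B=k\Sigma$ and $F_0=k\big(L\ell-\frac12|V|^2-\tr(\sigma DV)\big)$. Since $h(y)=\E\log p(y+\varrho Z)$,
\[
J=\E\big[F_0(Y)+(kb)(Y)\cdot\gamma+\tfrac12B_{ij}(Y)\,\partial_i\gamma_j\big],
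\]
and $J'$ is the same expression with $Y_\varrho$ in place of $Y$. The functions $F_0$ and $kb$ are $C_N$-Lipschitz, and
\[
\big|B(Y)-B(Y_\varrho)+\varrho Z_l\,\partial_lB(Y_\varrho)\big|\le C_N\varrho^2|Z|^2.
\]
By \eqref{score} and the Cauchy--Schwarz inequality,
\begin{equation}\label{comm}
J-J'\le C_N\big(\varrho+\|\varrho\gamma\|+\|\varrho^2D\gamma\|\big)+\tfrac12\varrho^2\,\E\big[\partial_lB_{ij}\,\gamma_l\,\partial_i\gamma_j\big].
\end{equation}
To treat the last term, let $F_i=(2\partial_lB_{ij}-\partial_iB_{lj})\gamma_l\gamma_j$. Because $B$ and $D\gamma$ are symmetric,
\[
\partial_iF_i=2\,\partial_lB_{ij}\,\gamma_l\,\partial_i\gamma_j+(2\partial_{il}B_{ij}-\partial_{ii}B_{lj})\gamma_l\gamma_j,\qquad F_i\gamma_i=\partial_lB_{ij}\,\gamma_i\gamma_j\gamma_l.
\]
Moreover $\partial_lB_{ij}\gamma_i\gamma_j=\partial_lk\,|\sigma\trans\gamma|^2+2k\,(\sigma\trans\gamma)\cdot((\partial_l\sigma)\trans\gamma)$, so $|F_i\gamma_i|\le C_N|\sigma\trans\gamma|\,|\gamma|^2$. By \eqref{IBP}, the last term in \eqref{comm} is thus at most
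\[
C_N\big(\Ic+\|\sigma\trans\gamma\|\,\big\|\varrho^2|\gamma|^2\big\|\big).
\]
Combining this with \eqref{small}, \eqref{Jprime} and $\Ic\le d$, we get
\[
J\le C+C_N\varrho+C_N\Ic^{1/4}(1+R)-\tfrac12R^2.
\]
Maximizing over $R$ and using $\Ic\le d$ again proves the claim.
\end{proof}

We can now prove the inequality on which the comparison theorem rests.

\begin{Proposition}\label{P:Key}
Let $\mu,\nu\in\Pc_2$ and $\varrho\in(0,1]$. Let $\phi,\psi,\ell$ be as in Lemma \ref{L:Transport}, and let $h$ be as above. Let $L_1,L_2$ be any two operators of the family $(L^{t,\mu',a})$, with coefficients $(b_1,\sigma_1)$ and $(b_2,\sigma_2)$. Set
\begin{align*}
\Gamma(x,y)={}&\big(b_1(x)-b_2(y)\big)\cdot\nabla c(x-y)\\
&+\tfrac12\tr\big[(\sigma_1(x)-\sigma_2(y))(\sigma_1(x)-\sigma_2(y))\trans D^2c(x-y)\big].
\end{align*}
Then, for every $x\in\R^d$,
\[
L_1\phi(x)+\int\big[L_2(\psi+h)(y)-\Gamma(x,y)\big]e^{\ell(x,y)}\nu(dy)\le C+C_c\big(\varrho+\Ic_\varrho(\nu)^{1/4}\big),
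\]
where $C_c$ depends only on $c,K,d,m$.
\end{Proposition}

\begin{proof}
Let $L_1$ act on $x$ and $L_2$ on $y$. The generator of the synchronous coupling is
\[
\Lc=L_1+L_2+\big(\sigma_1(x)\sigma_2(y)\trans\big)_{ij}\,\partial_{x_i}\partial_{y_j},
\]
and $\Lc\ell=L_1\phi+L_2\psi-\Gamma$. Fix $x$ and set $V(y)=-\sigma_1(x)\trans\nabla_x\ell(x,y)$. Then $-\tr(\sigma_2DV)$ is exactly the mixed term of $\Lc\ell$. Applying $L_1$ to the first identity in \eqref{Schr} gives
\[
\int\big[L_1\ell+\tfrac12|V|^2\big]e^\ell\,d\nu=0.
\]
Now apply Lemma \ref{L:Dissipation} to $L_2$, $\ell(x,\cdot)$ and $V$. By Lemma \ref{L:Transport}, $N$ depends only on $c,K,d,m$. When we add the two relations, the terms $\frac12|V|^2$ cancel and we obtain
\[
\int\big[\Lc\ell+L_2h\big]e^\ell\,d\nu\le C+C_c\big(\varrho+\Ic_\varrho(\nu)^{1/4}\big).
\]
This is the assertion, since $\int e^\ell d\nu=1$.
\end{proof}

\section{Comparison theorem and uniqueness}\label{S:Comp}

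We need truncations of $|x|^2$ and $|x|^4$. For $n\ge1$ let
\[
\kappa_n(x)=\frac{n|x|^2}{n+|x|^2},\qquad Q_n(x)=|x|^2\kappa_n(x)=n\big(|x|^2-\kappa_n(x)\big).
\]
The function $\kappa_n$ is bounded with all its derivatives, and $Q_n$ has a bounded Hessian. With $C$ depending only on $d$,
\begin{gather}
\tfrac12(|x|^2\wedge n)\le\kappa_n(x)\le|x|^2,\qquad|\nabla\kappa_n(x)|\le2|x|,\qquad D^2\kappa_n\le2I_d,\label{k1}\\
|x-y|^2\le\kappa_n(x-y)+\tfrac{16}n\big(Q_n(x)+Q_n(y)\big),\label{k2}\\
1+|x|+|\nabla Q_n(x)|+|D^2Q_n(x)|\le C\big(1+Q_n(x)\big)^{3/4}.\label{k3}
\end{gather}
The bounds \eqref{k1} are immediate, since $\kappa_n$ is a concave increasing function of $|x|^2$ with slope at most $1$. Inequality \eqref{k2} holds because $Q_n$ increases with $|x|$ and $Q_n(2x)\le16Q_n(x)$. For \eqref{k3}, the scaling $\kappa_n=n\kappa_1(\cdot/\sqrt n)$ gives $|x||\nabla\kappa_n|+|x|^2|D^2\kappa_n|\le C\kappa_n$. Hence $|\nabla Q_n|\le C|x|\kappa_n\le CQ_n^{3/4}$ and $|D^2Q_n|\le C\kappa_n\le CQ_n^{1/2}$, while $|x|^2\le1+2Q_n$.

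\begin{Theorem}[Comparison]\label{T:Comparison}
Assume \textup{(H1)} and \textup{(H2)}. Let $u_1,u_2\colon[0,T]\times\Pc_2\to\R$ be bounded and continuous. If $u_1$ is a viscosity subsolution and $u_2$ a viscosity supersolution of \eqref{HJB}, then $u_1\le u_2$.
\end{Theorem}

\begin{proof}
Suppose not. Finitely supported measures are dense in $\Pc_2$, so there are $t_0$, a finitely supported $\mu_0$, and $\eta>0$ such that
\[
(u_1-u_2)(t_0,\mu_0)=(T+2)\eta.
\]
Fix $\eps>0$ with $K^2\eps\le\eta/2$, and set $\lambda=6(K+1)^2$. We use three more parameters: $\delta\in(0,1)$, an integer $n\ge1$, and $\Lambda\ge1$. From now on, $C$ denotes constants that do not depend on $\delta,n,\Lambda$.

\smallskip
\noindent\textsc{Step I.} \emph{Doubling of variables.}
Let $\Sc$ be the entropic transport cost for $c=\kappa_n/(\eps\delta)$, and put
\[
\omega(t)=\delta e^{\lambda(T-t)},\qquad\varrho(t)=e^{\Lambda(t-T-1)}.
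\]
Thus $\delta\le\omega\le C\delta$ and $\varrho\le e^{-\Lambda}$. On $\Theta$ define the continuous function
\begin{align*}
\Phi_0(t,s,\mu,\nu)={}&u_1(t,\mu)-u_2(s,\nu)-\eta(T-t)-n|t-s|^2\\
&-\omega(t)\big[\Sc(\mu,\nu)+\Ec_{\varrho(t)}(\nu)\big]-\delta(\mu+\nu)(Q_n).
\end{align*}
Write $M=1+(\mu+\nu)(Q_n)$. Lemma \ref{L:Entropy}, \eqref{k3} and Jensen's inequality give $\Ec_{\varrho(t)}(\nu)\ge-CM^{3/4}$. Hence
\begin{equation}\label{upper}
\Phi_0\le C+C\delta M^{3/4}-\delta M-n|t-s|^2\le C-\tfrac12\delta M-n|t-s|^2.
\end{equation}
Apply Theorem \ref{T:VP} to $\Phi_0/\delta$. It provides $w$ satisfying \eqref{w} such that $\Phi=\Phi_0-\delta(\mu+\nu)(w)$ attains its maximum.

To bound this maximum from below, let $\nu_\delta$ have density $\zeta_{\sqrt\delta}*\mu_0$. The coupling $\mu_0(dx)\,\zeta_{\sqrt\delta}(y-x)\,dy$ has transport cost at most $d/\eps$. Its density with respect to $\mu_0\otimes\nu_\delta$ is at most $1/\mu_0(\{x\})$. So $\Sc(\mu_0,\nu_\delta)\le C$. We also have $(\mu_0+\nu_\delta)(Q_n+w)\le C$ and, by Lemma \ref{L:Entropy}, $\Ec_{\varrho(t_0)}(\nu_\delta)\le\frac d2|\log\delta|$. Therefore
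\[
\max\Phi\ge\Phi(t_0,t_0,\mu_0,\nu_\delta)\ge u_1(t_0,\mu_0)-u_2(t_0,\nu_\delta)-\eta T-C\delta(1+|\log\delta|).
\]
Since $u_2$ is continuous, there is $\delta_0>0$ such that $\max\Phi\ge\eta$ for all $\delta\le\delta_0$ and all $n,\Lambda$. Fix such a $\delta$.

Let $(t,s,\mu,\nu)$ be a maximum point of $\Phi$. Let $\phi,\psi,\ell,\pi$ be associated with $(\mu,\nu)$ by Lemma \ref{L:Transport}, and let $h$ be associated with $(\varrho(t),\nu)$. Abbreviate $\omega=\omega(t)$, $\Sc=\Sc(\mu,\nu)$, $\Ec=\Ec_{\varrho(t)}(\nu)$ and $\Ic=\Ic_{\varrho(t)}(\nu)$. By \eqref{upper},
\begin{equation}\label{apriori}
\delta M+n|t-s|^2\le C,\qquad\text{hence}\qquad-\omega\Ec\le C\delta M^{3/4}\le C\delta^{1/4}.
\end{equation}
Since relative entropy is nonnegative, \eqref{k2} then gives
\begin{equation}\label{W2}
\Wc_2(\mu,\nu)^2\le\int|x-y|^2d\pi\le\eps\delta\,\Sc+\frac C{n\delta}.
\end{equation}

\smallskip
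\noindent\textsc{Step II.} \emph{The case $t<T$ and $s<T$.}
Consider
\[
\varphi_1=u_1-\Phi(\cdot,s,\cdot,\nu),\qquad\varphi_2=u_2+\Phi(t,\cdot,\mu,\cdot).
\]
Then $u_1-\varphi_1$ has a maximum at $(t,\mu)$, and $u_2-\varphi_2$ has a minimum at $(s,\nu)$. Both are admissible test functions, by Lemmas \ref{L:Test}, \ref{L:Transport}, \ref{L:Entropy} and Remark \ref{R:Loc}. At these points,
\begin{gather*}
\partial_\mu\varphi_1=\omega\nabla\phi+\delta\nabla(Q_n+w),\qquad\partial_\nu\varphi_2=-\omega\nabla(\psi+h)-\delta\nabla(Q_n+w),\\
\partial_t\varphi_1-\partial_s\varphi_2=-\eta-\lambda\omega(\Sc+\Ec)-\Lambda\omega\Ic.
\end{gather*}
By \eqref{w}, \eqref{k3} and \eqref{apriori}, dropping $\delta\nabla(Q_n+w)$ changes each Hamiltonian by at most $C\delta M^{3/4}\le C\delta^{1/4}$. Subtracting the two viscosity inequalities and using \eqref{apriori} for $\Ec$, we obtain
\begin{equation}\label{visc}
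\eta+\lambda\omega\Sc+\Lambda\omega\Ic\le\Hc(t,\mu,\omega\nabla\phi)-\Hc\big(s,\nu,-\omega\nabla(\psi+h)\big)+C\delta^{1/4}.
\end{equation}

Fix $x\in\R^d$ and $a\in A$, and use Proposition \ref{P:Key} with $L_1=L^{t,\mu,a}$ and $L_2=L^{s,\nu,a}$. Let
\[
\Delta(x,y)=|x-y|+\Wc_2(\mu,\nu)+|t-s|^\beta.
\]
By (H1) and \eqref{k1}, $\eps\delta\,\Gamma\le(2K+K^2)\Delta^2$. Since $K\Delta\le K^2\eps+\Delta^2/\eps$ and $\omega\ge\delta$, it follows that
\[
f(t,x,\mu,a)-f(s,y,\nu,a)+\omega\Gamma(x,y)\le K^2\eps+\frac{\lambda\omega}{6\eps\delta}\Delta(x,y)^2.
\]
Proposition \ref{P:Key} therefore yields
\begin{align*}
f(t,x,\mu,a)+\omega L^{t,\mu,a}\phi(x)\le{}&\int\sup_{a'\in A}\big\{f(s,y,\nu,a')-\omega L^{s,\nu,a'}(\psi+h)(y)\big\}e^{\ell(x,y)}\nu(dy)\\
&+K^2\eps+\frac{\lambda\omega}{6\eps\delta}\int\Delta(x,y)^2e^{\ell(x,y)}\nu(dy)\\
&+C\delta+C_{n,\delta}\,\omega\big(e^{-\Lambda}+\Ic^{1/4}\big),
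\end{align*}
where $C_{n,\delta}$ does not depend on $\Lambda$, $w$ or the maximum point. The right-hand side does not involve $a$. Take the supremum over $a$ and integrate against $\mu(dx)$. Because the second marginal of $\pi=e^\ell\mu\otimes\nu$ is $\nu$, the first term on the right becomes $\Hc(s,\nu,-\omega\nabla(\psi+h))$. By \eqref{apriori} and \eqref{W2},
\[
\int\Delta^2d\pi\le6\int|x-y|^2d\pi+3|t-s|^{2\beta}\le6\eps\delta\,\Sc+\frac C{n\delta}+\frac C{n^\beta}.
\]
When we insert these bounds in \eqref{visc}, the terms $\lambda\omega\Sc$ cancel. As $K^2\eps\le\eta/2$, we are left with
\[
\frac\eta2\le C\delta^{1/4}+\frac C{n\delta}+\frac C{n^\beta}+\omega\big(C_{n,\delta}\,e^{-\Lambda}+C_{n,\delta}\,\Ic^{1/4}-\Lambda\Ic\big).
\]
By Young's inequality, the last bracket is at most $C_{n,\delta}e^{-\Lambda}+C_{n,\delta}^{4/3}\Lambda^{-1/3}$. We choose $\Lambda=\Lambda(n,\delta)$ so large that this quantity is at most $1/n$. Then
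\begin{equation}\label{interior}
\frac\eta2\le C\delta^{1/4}+\frac C{n\delta}+\frac C{n^\beta}.
\end{equation}

\smallskip
\noindent\textsc{Step III.} \emph{The terminal time, and conclusion.}
Keep $\delta$ fixed. For each $n$, let $(t_n,s_n,\mu_n,\nu_n)$ be the maximum point of Step I for $\Lambda=\Lambda(n,\delta)$. We claim that
\begin{equation}\label{final}
\eta/2\le C\delta^{1/4}.
\end{equation}
If $t_n\vee s_n<T$ for infinitely many $n$, this follows from \eqref{interior}. Otherwise $t_n,s_n\to T$, by \eqref{apriori}. For $n\ge R^2$, \eqref{k1} and \eqref{apriori} give
\[
\int_{|x|\ge R}|x|^2\,d(\mu_n+\nu_n)\le\frac2{R^2}(\mu_n+\nu_n)(Q_n)\le\frac C{\delta R^2}.
\]
So \eqref{UI} holds, and along a subsequence $(\mu_n,\nu_n)\to(\bar\mu,\bar\nu)$ in $\Pc_2^2$. From $\max\Phi\ge\eta$, \eqref{apriori} and \eqref{W2},
\[
\eta\le u_1(t_n,\mu_n)-u_2(s_n,\nu_n)-\frac1\eps\Wc_2(\mu_n,\nu_n)^2+\frac C{n\delta}+C\delta^{1/4}.
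\]
The terminal conditions and (H1) give $u_1(T,\bar\mu)-u_2(T,\bar\nu)\le2K\Wc_2(\bar\mu,\bar\nu)$. Passing to the limit,
\[
\eta\le2K\Wc_2(\bar\mu,\bar\nu)-\frac1\eps\Wc_2(\bar\mu,\bar\nu)^2+C\delta^{1/4}\le K^2\eps+C\delta^{1/4}.
\]
This is \eqref{final} again. Since $C$ does not depend on $\delta$, letting $\delta\to0$ in \eqref{final} contradicts $\eta>0$.
\end{proof}

\begin{Corollary}[Uniqueness]
Under \textup{(H1)} and \textup{(H2)}, equation \eqref{HJB} has at most one bounded continuous viscosity solution.
\end{Corollary}

\begin{proof}
Apply Theorem \ref{T:Comparison} to two solutions, in both orders.
\end{proof}

\begin{Remark}
Under the assumptions of \cite{CGKPR}, the value function of the mean field control problem is a bounded continuous viscosity solution of \eqref{HJB}; see Proposition 2.5 and Theorem 3.8 there. It is therefore the only one, which is Corollary 5.2 of \cite{CGKPR}. This existence result was not used in any proof above.
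\end{Remark}

\end{document}
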